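# A Short Convergence Proof for Personalized Federated Graph Learning Without a Drift Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated graph learning (PFGL) trains electric vehicle (EV) charging demand forecasters by alternating local proximal gradient steps with personalized aggregation. Its existing convergence proof is built on a recursion for the client drift. We replace that recursion by a recentered surrogate, a telescoping sum and the Cauchy–Schwarz inequality. The original theorem is false as printed, so we prove a corrected form over its entire step-size range. With exact hidden representations, we recover the stated limit, and we recover the stated bound whenever there are at most 41 local steps or the horizon is at least 25/4 times its stated minimum. In the remaining range the bound can fail, and it holds within a factor of two. With estimated representations, the bound needs an error floor and the limit needs an extra hypothesis. Three counterexamples show that these changes cannot be omitted.

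## I. Introduction

Charging stations can forecast demand better by training together, but their data are private and heterogeneous. Li, Xie, Li, Wang and Dong [1] address this with PFGL, in which every station is regularized toward its own aggregate of the stations' models. Their convergence guarantee is Theorem 1 in Appendix A of [1]. We refer to the version of that paper that includes hidden representation errors.

### A. Convergence Analysis Challenges

*(i) Local steps.* Stationarity is measured at the start of a round, while progress is made at $K$ inner iterates.

*(ii) Moving anchor.* The center of the proximal term changes every round, so the local objectives do not telescope.

*(iii) Biased gradients.* The error caused by an estimated representation need not have mean zero.

### B. Research Gap

The proof in [1] bounds the deviation of the averaged update by the client drift, and then bounds the drift by a recursion. It leaves three gaps.

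**The first gap: drift.** Its step $b_4$ keeps one term of a geometric sum and thereby drops a factor of order $K$. *Can the drift estimate be avoided?*

**The second gap: bias.** The term $6\rho_g^2\delta_H^2/K$ acquires an unjustified factor $\eta_\tau^2$ when it is inserted in the descent inequality. *What does representation error really cost?*

**The third gap: the limit.** A bound on the smallest gradient is used to conclude that the whole sequence converges. *When does the full limit hold?*

### C. Contributions

1. **A proof without a drift recursion.** Two elementary inequalities per round give both the rate and the limit. The only outside fact about smooth functions that we use is the descent lemma.
2. **A corrected theorem.** We cover every step size allowed in [1] and recover its constants in the ranges stated above.
3. **Counterexamples.** We show that the printed statement cannot be proved verbatim, even with exact representations.

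Section II reviews earlier work and Section III fixes the setting. Section IV contains the complete proof and Section V the counterexamples. Sections VI and VII discuss limitations and conclude.

## II. Related Work

### A. Federated Learning With Proximal Terms

FedAMP [2] uses personalized aggregates and is analyzed with exact proximal steps. Buttaci and Calafiore [3] treat proximal local gradient steps, but measure stationarity at a random inner iterate. Drift recursions of the kind used in [1] are standard, for example in SCAFFOLD [4]. Estimated hidden representations were studied by Wu et al. [5]. To our knowledge, [1] contains the only earlier argument for the PFGL theorem.

### B. Inexact Gradient and Surrogate Methods

Our ingredients are known, and our contribution is to combine them for this problem. Majorants that match the value and gradient of the objective are Mairal's first-order surrogates [6]. The one-step inequality that retains the squared step length appears in [7]. Beck and Tetruashvili [8] bound the gradient at the start of a cycle by the steps within it, for block coordinate descent. The error floor of biased gradient descent and its tightness are shown by Ajalloeian and Stich [9]. Gradient limits are classically proved by an upcrossing argument [10]. We use summable increments instead, which is the deterministic case of the Robbins–Siegmund argument [11].

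## III. Problem Formulation

### A. Local Update

Fix a client and omit its index. It has loss $f$ with $f^*=\inf f>-\infty$, penalty $\beta>0$ and credit parameter $\chi$. In round $\tau$ it holds $w(\tau)$, receives the aggregate $w^G(\tau)$, and computes

$$
x_0=w(\tau),\qquad x_{k+1}=x_k-\eta_\tau\big[\nabla f(x_k)+\varepsilon_{\tau,k}+\beta(x_k-w^G(\tau))\big],\qquad w(\tau+1)=x_K. \tag{1}
$$

Here $\varepsilon_{\tau,k}$ is the gradient error caused by using an estimate $\hat H$ of the hidden representation $H$. Algorithm 1 of [1] uses $H$ itself, so that $\varepsilon_{\tau,k}=0$, while the proof in [1] allows an estimate. We cover both cases.

### B. The Stated Guarantee

Write

$$
G_T=\min_{0\le\tau<T}\mathbb E\|\nabla f(w(\tau))\|^2,\qquad \Delta=\mathbb Ef(w(0))-f^*,\qquad T_0=\max\{L^2K^2,\;3\beta^2(K^2-1)\}.
$$

With the constants of the assumptions in Section IV, the theorem of [1] asserts for $\eta_\tau=1/\sqrt T$ and $T\ge T_0$ that

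$$
G_T\le \frac{2\Delta}{K\sqrt T}+\frac{\Phi+\Psi+\Gamma}{T}, \tag{2}
$$

where

$$
\Phi=27(L^2+\beta^2)(K+1)M^2,\qquad \Psi=\Big(\frac{9(L^2+\beta^2)}{\beta^2(K-1)}+3\beta^2\Big)\chi^2Q^2,
$$

$$
\Gamma=\Big(54(L^2+\beta^2)(K+1)+\frac6K\Big)\rho_g^2\delta_H^2 .
$$

The formula for $\Psi$ requires $K\ge2$. The theorem also asserts that $\mathbb E\|\nabla f(w(\tau))\|^2\to0$ if $\sum\eta_\tau=\infty$, $\sum\eta_\tau^3<\infty$ and the representation error tends to zero.

## IV. Proposed Convergence Analysis

### A. Assumptions

**Assumption 1.** $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f(w(\tau))\|\le M$ in every round.

**Assumption 3.** $\|w(\tau)-w^G(\tau)\|\le\chi\eta_\tau Q$ in every round.

**Assumption 4.** $\mathbb E\|\varepsilon_{\tau,k}\|^2\le\rho_g^2\delta_\tau^2$, where $\delta_\tau\le\delta_H$.

These are the hypotheses as the proof in [1] uses them. That paper displays smoothness as a quadratic upper bound, but its proof uses the Lipschitz property. Its two assumptions on representations enter only through our Assumption 4, with $\rho_g$ the Lipschitz constant of the gradient in $H$. The initial model is fixed, or square integrable if random. All iterates are then square integrable, so all expectations below are finite.

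We use the descent lemma [12, Lemma 1.2.3]: if $\nabla F$ is $\ell$-Lipschitz, then $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac\ell2\|y-x\|^2$.

### B. Convergence Theorem

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) Let $K\ge2$, $T\ge T_0$ and $\eta_\tau=1/\sqrt T$, and put $r=\beta\chi Q/\sqrt T+\rho_g\delta_H$. Then*

$$
G_T\le\frac{2\Delta}{K\sqrt T}+\frac{(L+\beta)^2K^2M^2}{3T}+r^2 .
$$

*(b) If in addition $T\ge\frac{25}{4}T_0$, then*

$$
G_T\le\frac{2\Delta}{K\sqrt T}+3r^2 .
$$

*(c) Let $K\ge1$, $\sum\eta_\tau=\infty$ and $\sum\eta_\tau^3<\infty$. If $\sum\eta_\tau\delta_\tau^2<\infty$, then $\mathbb E\|\nabla f(w(\tau))\|^2\to0$. If only $\delta_\tau\to0$ is assumed, the lower limit is zero.*

*Proof.* Fix a round and omit $\tau$ where possible. Put

$$
g=\nabla f(x_0),\qquad h=\eta(L+\beta),\qquad \kappa=Kh,\qquad\theta=\kappa^2/3,
$$

and suppose $h<1$. Write $\operatorname{avg}$ for the average over $k=0,\dots,K-1$.

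Recenter the proximal term at the start of the round:

$$
F(x)=f(x)+\tfrac\beta2\|x-x_0\|^2 .
$$

Then $F\ge f$, $F(x_0)=f(x_0)$, $\nabla F(x_0)=g$, and $F$ is $(L+\beta)$-smooth. The update (1) becomes

$$
x_{k+1}=x_k-\eta v_k,\qquad v_k=\nabla F(x_k)+e_k,\qquad e_k=\varepsilon_k+\beta(x_0-w^G).
$$

Let $a_k,b_k,c_k$ be the norms of $\nabla F(x_k),v_k,e_k$. Since $2\langle\nabla F(x_k),v_k\rangle=a_k^2+b_k^2-c_k^2$, the descent lemma gives

$$
F(x_{k+1})\le F(x_k)-\tfrac\eta2\big(a_k^2+(1-h)b_k^2-c_k^2\big).
$$

Summing over $k$ yields the first of our two inequalities:

$$
\operatorname{avg}\big(a_k^2+(1-h)b_k^2\big)\le X:=\frac{2\,(f(x_0)-f(x_K))}{K\eta}+\operatorname{avg}c_k^2 . \tag{3}
$$

Smoothness of $F$ also gives $\|g\|\le a_k+h\sum_{j<k}b_j$. Averaging over $k$ yields the second:

$$
\|g\|\le\operatorname{avg}(a_k+t_kb_k),\qquad t_k=h(K-1-k). \tag{4}
$$

Here $\operatorname{avg}t_k^2=h^2(K-1)(2K-1)/6\le\theta(1-1/K)$. By Cauchy–Schwarz, (3) and (4) imply

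$$
\|g\|^2\le\Big(1+\frac{\operatorname{avg}t_k^2}{1-h}\Big)X\le CX,\qquad C=1+\theta\,\frac{K-1}{K-\kappa}. \tag{5}
$$

By Assumptions 3 and 4 and Minkowski's inequality, $\mathbb Ec_k^2\le r_\tau^2$, where $r_\tau=\beta\chi Q\eta_\tau+\rho_g\delta_\tau$. The values of $f$ in $X$ telescope across rounds, so

$$
\sum_{\tau=m}^{n}\eta_\tau\,\mathbb EX_\tau\le\frac2K\big(\mathbb Ef(w(m))-f^*\big)+\sum_{\tau=m}^{n}\eta_\tau r_\tau^2 . \tag{6}
$$

*Part (a).* From $T\ge T_0$ we get $\kappa\le1+K/\sqrt{3(K^2-1)}\le5/3$, so $h<1$ and $\theta<1$. By (5) and (6),

$$
G_T\le C\Big(\frac{2\Delta}{K\sqrt T}+r^2\Big). \tag{7}
$$

Since $\theta\ge\kappa^2/4\ge\kappa-1$, we have $(1-\theta)(K-1)\le K-1-\theta\le K-\kappa$, and hence $(1-\theta)C\le1$. Multiplying (7) by $1-\theta$ and adding $\theta G_T\le\theta M^2$ proves (a).

*Part (b).* Now $\kappa\le2/3$, so $1-h\ge\max\{2/3,\,1-1/K\}$. Because $a_k\le b_k+c_k$, inequality (4) gives

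$$
\|g\|\le\operatorname{avg}\big(\tfrac79a_k+(\tfrac29+t_k)b_k+\tfrac29c_k\big).
$$

Apply Cauchy–Schwarz against $\operatorname{avg}(a_k^2+(1-h)b_k^2+2c_k^2)$. As $\operatorname{avg}t_k=\frac\kappa2(1-1/K)$, the resulting factor is

$$
\frac{49}{81}+\frac{\operatorname{avg}(\frac29+t_k)^2}{1-h}+\frac2{81}\le\frac{49}{81}+\Big(\frac6{81}+\frac{2\kappa}9+\frac{\kappa^2}3\Big)+\frac2{81}\le1 .
$$

Thus $\|g\|^2\le X+2\operatorname{avg}c_k^2$, and (6) proves (b).

*Part (c).* Since $\eta_\tau\to0$, we may discard finitely many rounds and assume $\kappa_\tau\le1/2$. Then (5) and (3) give $\|g_\tau\|\le\sqrt{2X_\tau}$ and $\operatorname{avg}b_k\le\sqrt{2X_\tau}$. Put $u_\tau=\mathbb E\|g_\tau\|^2$. Under either hypothesis on $\delta_\tau$, the right side of (6) is $o(\sum_{\tau\le n}\eta_\tau)$. Hence $\liminf u_\tau=0$.

If $\sum\eta_\tau\delta_\tau^2<\infty$, then (6) gives $\sum\kappa_\tau\mathbb EX_\tau<\infty$. By smoothness of $f$,

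$$
\|g_{\tau+1}\|^2\le\big(\|g_\tau\|+\kappa_\tau\operatorname{avg}b_k\big)^2\le\|g_\tau\|^2+5\kappa_\tau X_\tau .
$$

Therefore $\limsup u_n\le u_m+5\sum_{\tau\ge m}\kappa_\tau\mathbb EX_\tau$ for every large $m$. Letting $m\to\infty$ along a subsequence with $u_m\to0$ proves (c). ∎

### C. Recovering the Stated Constants

**Corollary 1.** *Suppose the representations are exact, as in Algorithm 1 of [1]. Then the limit asserted in [1] holds. For $K\ge2$, $T\ge T_0$ and $\eta_\tau=1/\sqrt T$, the bound (2) holds, even without $\Gamma$, if $K\le41$ or $T\ge\frac{25}4T_0$. In all other cases it holds with its right side doubled.*

*Proof.* Take $\delta_\tau=\delta_H=0$. The limit is part (c). Since $3r^2\le\Psi/T$, part (b) gives (2) when $T\ge\frac{25}4T_0$. If $K\le41$, then $2K^2\le81(K+1)$. Together with $(L+\beta)^2\le2(L^2+\beta^2)$, this bounds the middle term in (a) by $\Phi/T$. If $K\ge10$, then $C\le1+\frac{25}{27}\cdot\frac{K-1}{K-5/3}\le2$, and (7) applies. ∎

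## V. Case Studies

The following one-dimensional examples satisfy the assumptions, with the identity as encoder. None is needed for the proof above. In the first two, all clients are identical and the aggregation weights sum to one, so $w^G(\tau)=w(\tau)$ and $Q=0$.

### A. Influence of a Persistent Representation Error

This is the tightness example of [9] in the present setting. Let $f(x;H)=\frac12(x-H)^2$, with $H=0$, $\hat H=\delta_H>0$ and $w(0)=\delta_H$. Then $\rho_g=1$. The estimated gradient vanishes, so the model never moves and $G_T=\delta_H^2$ for every $T$.

The right side of (2) tends to zero, so (2) is false. The bound in Theorem 1(a) tends to $\delta_H^2$, so its floor is exact.

### B. Influence of a Slowly Vanishing Error

Define $f$ by $f'(x)=(1+x)_+$ for $x<0$ and

$$
f'(x)=\frac1{1+x}-\sum_{n\ge1}\big(1-|x-4^n|\big)_+\qquad(x\ge0).
$$

The derivative is bounded and Lipschitz. The function is bounded below, because $f(x)-f(0)\ge\ln(1+x)-\log_4(1+x)\ge0$ for $x\ge0$.

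Let $f(x;H)=f(x)-Hx$ with $H=0$, and start at $w(0)=0$. In round $\tau$ use $\hat H=\delta_\tau=2/(1+w(\tau))$. Take any step sizes as in Theorem 1(c) with $\beta\eta_\tau\le1$.

For $x\ge w(\tau)$, the negative estimated gradient lies in $[1/(1+w(\tau)),\,3]$. The displacements $y_k=x_k-x_0$ thus satisfy $y_{k+1}=(1-\beta\eta_\tau)y_k+\eta_\tau s_k$, with $s_k$ in that interval. It follows that

$$
\frac{\eta_\tau}{1+w(\tau)}\le w(\tau+1)-w(\tau)\le3K\eta_\tau .
$$

Hence $w(\tau)\to\infty$ and $\delta_\tau\to0$. The increments vanish, so the iterates pass within $o(1)$ of the points $4^n$, and $\limsup|f'(w(\tau))|=1$. A vanishing error alone therefore does not give the limit.

### C. Influence of Many Local Steps at the Largest Step Size

Here the representations are exact. Let $L=M=1$, $\beta=1/\sqrt3$ and $T=T_0=K^2$, so that $\eta=1/K$. Put $q=2\beta-1$ and $D_*=4-2\sqrt3$. These numbers satisfy

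$$
1-q=(1+\beta)D_*,\qquad 2D_*-\tfrac12D_*^2+3q^2=1. \tag{8}
$$

For $0<D\le D_*$, take

$$
f'(x)=-\big(1-\operatorname{dist}(x,\{0,D,\dots,TD\})\big)_+,\qquad w(0)=0,\qquad w^G(\tau)=w(\tau)-q/\beta .
$$

Then $\chi Q=Kq/\beta$ is admissible, and $\Delta=T(D-D^2/4)+\frac12$.

Consider a round that starts at $\tau D$ with $\tau<T$. While the displacement stays in $[0,D]$, it follows

$$
y_0=0,\qquad y_{k+1}=y_k+\tfrac1KV_D(y_k),\qquad V_D(y)=1-q-\beta y-\operatorname{dist}(y,D\mathbb Z).
$$

For $K\ge2$ this map is increasing and $y_1>0$, so the sequence $y_k$ increases. The recursion is Euler's scheme for $\dot y=V_D(y)$ on the time interval $[0,1]$. At $D=D_*$, the solution of that equation reaches $D$ at time

$$
\int_0^{D_*}\frac{dy}{V_{D_*}(y)}=\frac{\ln2}{1+\beta}+\frac{\ln\big(2/(1+\beta)\big)}{1-\beta}>0.4394+0.5616>1 .
$$

Fix $D_1\in(0.1,D_*)$ whose crossing time still exceeds one. At $D=0.1$ the speed on $[0,D]$ exceeds $0.7$, so the crossing time is below one. Euler's scheme converges because $V_D$ is Lipschitz. For all large $K$, we therefore have $y_K>D$ at $D=0.1$ and $y_K<D$ at $D=D_1$. By continuity, some $D\in(0.1,D_1)$ gives $y_K=D$.

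For this $D$ we have $w(\tau)=\tau D$ in every round, so $G_T=1$. The right side of (2) equals

$$
2D-\tfrac12D^2+3q^2+O(1/K).
$$

By (8) and $D<D_1<D_*$, this is less than one for large $K$. Thus (2) fails.

The server rule of [1] can produce this anchor. With purely spatial weights and two adjacent stations, it gives $w_1^G=w_1+w_2$. Keep the second client stationary by taking zero loss and zero penalty, and translate $f$ so that the common initial point is $-q/\beta$. Only the product $\chi_1Q$ enters (2), so a large $Q$ and a small $\chi_1$ make Assumption 3 hold for both clients throughout the $T$ rounds.

## VI. Discussion

The argument is short because the squared step lengths in (3) already control the movement in (4). The drift never needs its own estimate. The gradient bound $M$ is used only in the last line of part (a), and inequality (7) and parts (b) and (c) hold without it.

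If $\delta_\tau=O(\eta_\tau)$, in parallel with Assumption 3, then $r^2=O(1/T)$ and the summability condition in (c) is automatic. The rate and the limit announced in [1] then hold for estimated representations as well.

We do not claim that the numbers 41, 25/4 and 2 in Corollary 1 are optimal. As in [1], the loss is fixed across rounds, and Assumption 3 is assumed rather than derived from the aggregation rule.

## VII. Conclusions

A PFGL round is inexact gradient descent on a majorant that touches the loss at the start of the round. This observation reduces the convergence analysis to inequalities (3) and (4). They yield the rate, the exact error floor and the full limit. Where our statement is weaker than the printed one, a counterexample shows that the printed one fails.
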